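# A SHORT PROOF OF WEAK CONVERGENCE FOR THE NEWTON-LIKE DYNAMIC OF ATTOUCH AND SVAITER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a maximal monotone operator on a Hilbert space, having at least one zero, and let $\lambda(\cdot)$ be positive and locally absolutely continuous. Attouch and Svaiter proved that, along the dynamic $v\in T(x)$, $\lambda\dot x+\dot v+v=0$, the residual $v(t)$ tends to $0$ and $x(t)$ converges weakly to a zero of $T$, provided that $\lambda$ is bounded and $\liminf_{t\to+\infty}\dot\lambda/\lambda>-1$. We give a shorter, self-contained proof. It rests on one two-sided differential inequality, which exhibits $\|v/\lambda\|^2$ as the difference of two nonnegative, eventually nonincreasing functions. As a complement, we consider all parameters with $\lambda+\dot\lambda\ge0$ for almost all large $t$. Among these, the conclusion holds for every such $T$ and every trajectory if and only if $\int_0^{+\infty}\lambda^{-2}\,dt=+\infty$.

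**2020 Mathematics Subject Classification:** 34G25, 47H05, 47J25, 47J35, 49M15.

**Keywords:** Maximal monotone operators, regularized Newton dynamic, Levenberg-Marquardt parameter, Lyapunov functions, weak convergence.

## 1 Introduction

Throughout, $T:H\rightrightarrows H$ is a maximal monotone operator on a real Hilbert space $H$, and $S=T^{-1}(0)$. For smooth $T$, the continuous Newton method for finding a point of $S$ is $T'(x)\dot x+T(x)=0$. Its Levenberg-Marquardt regularization replaces $T'(x)$ by $\lambda(t)I+T'(x)$. With $v=T(x)$ as a second unknown, the derivative of $T$ disappears, and one arrives at the system of Attouch and Svaiter [5]:

$$v(t)\in T(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0. \tag{1}$$

We always assume that $\lambda:[0,+\infty)\to(0,+\infty)$ is absolutely continuous on bounded intervals.

The main theorem of [5] is its Theorem 4.4 (we use the numbering of the January 2010 preprint). It states that if $S\neq\emptyset$, $\lambda$ is bounded and $\liminf_{t\to+\infty}\dot\lambda/\lambda>-1$, then $v(t)\to0$ and $x(t)$ converges weakly to a point of $S$. Our purpose is to simplify its proof.

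We keep the change of variables of [5], which goes back to Minty [12]. Set

$$y=\frac{v}{\lambda},\qquad z=x+y,\qquad \theta=1+\frac{\dot\lambda}{\lambda}. \tag{2}$$

If $x$ and $v$ are locally absolutely continuous, so are $y$ and $z$, and the product rule gives $\dot z+\theta y=(\lambda\dot x+\dot v+v)/\lambda$ almost everywhere. The differential equation in (1) is therefore equivalent to

$$\dot z=-\theta y. \tag{3}$$

When $\theta\geq 0$, the point $z$ moves closer to every $p\in S$. The difficulty is to show that the gap $y=z-x$ tends to zero, even though $\lambda$ may vanish exponentially. We obtain this from the inequality

$$\frac12\frac{d}{dt}\|z-p\|^2\ \le\ -\theta\|y\|^2\ \le\ \frac12\frac{d}{dt}\|y\|^2 .$$

It says that $\|y\|^2$ can never fall faster than $\|z-p\|^2$. Both $\|z-p\|^2$ and $\|z-p\|^2-\|y\|^2$ are thus nonincreasing, so $\|y\|$ has a limit. The middle term forces this limit to be zero as soon as $\int\theta=+\infty$.

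The sections are arranged as follows. Section 2 gives a brief proof that the Cauchy problem is well posed; the later sections need only its definition of a solution. Section 3 establishes the inequality above, and Section 4 deduces the convergence theorem. The last two sections are complements. In Section 5 we weaken the hypotheses on $\lambda$ to $\lambda+\dot\lambda\ge0$ for almost all large $t$, together with $\int_0^{+\infty}\lambda^{-2}\,dt=+\infty$. An example in Section 6 shows that this integral condition is necessary.

The closest earlier work is [5] itself, where our ingredients appear separately. The left inequality is the Lyapunov estimate for the function called $g$ there. The right inequality is a rescaled form of the lower bound in [5, Corollary 3.3], which serves there to show that $\|v\|$ decays no faster than $e^{-t}$. The function $\frac12(\|z-p\|^2-\|y\|^2)$ is the function $u$ of [5, Lemma 4.2], used there to prove boundedness. The proof of the main theorem in [5] uses neither of these last two facts. It first shows that $\|v\|$ is nonincreasing and square integrable, whence $v\to0$. It then shows that $\psi=\|y\|^2$ is integrable, derives $\dot\psi\le2\psi$ for large $t$, and obtains the limit of $\psi$ from the integrability of $(\dot\psi)^+$. Our contribution is to observe that the *lower* bound on the decay of $v$ replaces these steps. The limit of $\|y\|$ then comes from a subtraction, and $v\to0$ is a by-product.

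Later studies of variants of (1) use a lemma of the same kind as the last step of [5], on nonnegative $L^p$ functions whose derivative is dominated by an $L^r$ function; see [2, Lemma 5.2], [1] and [7]. For the related flows of [4] and [6], the analogue of $\|y\|$ is itself nonincreasing, which is not the case for (1) in general. The final passage to weak convergence is, here as in those papers, the classical argument of Opial [13] and Bruck [10]. By the work of Attouch and Baillon [3], strong convergence can fail for (1).

## 2 Existence and uniqueness of trajectories

### 2.1 Strong solutions

**Definition 2.1.** *A strong global solution of (1) is a pair of maps $x,v:[0,+\infty)\to H$, absolutely continuous on bounded intervals, which satisfies the inclusion in (1) for every $t$ and the equation in (1) for almost every $t$.*

Absolutely continuous maps with values in $H$ are differentiable almost everywhere and are the integrals of their derivatives [8, Appendix]. We often omit the variable $t$.

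### 2.2 The Cauchy problem

We use two classical theorems.

*Minty's theorem* [12]. For $\mu>0$ and $z\in H$ there is exactly one pair $(x,v)$ with $v\in T(x)$ and $x+\mu v=z$. It is denoted by $(J_\mu z,T_\mu z)$.

*The Cauchy-Lipschitz theorem* [11, Proposition 6.2.1]. Let $F:[0,+\infty)\times H\to H$. Suppose that $F(\cdot,z)$ is locally integrable for each $z$, and that $F(t,\cdot)$ is $k(t)$-Lipschitz with $k$ locally integrable. Then, for each initial value, $\dot z=F(t,z)$ has a unique locally absolutely continuous solution on $[0,+\infty)$.

The following is [5, Theorem 2.4].

**Theorem 2.2.** *Let $v_0\in T(x_0)$ and put $\mu=1/\lambda$. System (1) has a unique strong global solution with $x(0)=x_0$ and $v(0)=v_0$. It is given by $x=J_\mu z$, $v=T_\mu z$, where $z$ is the unique solution of*

$$\dot z=-\theta\mu\,T_\mu z,\qquad z(0)=x_0+\mu(0)v_0. \tag{4}$$

*Proof.* Let $v_i\in T(x_i)$, $\mu_i>0$ and $z_i=x_i+\mu_iv_i$ for $i=1,2$. By monotonicity,

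$$\|x_1-x_2\|^2+\mu_1^2\|v_1-v_2\|^2\le\|x_1-x_2+\mu_1(v_1-v_2)\|^2=\|z_1-z_2-(\mu_1-\mu_2)v_2\|^2. \tag{5}$$

Fixing $(\mu_2,z_2)$, we see that $(\mu,z)\mapsto(J_\mu z,T_\mu z)$ is continuous on $(0,+\infty)\times H$. This map is therefore bounded on compact sets and, by (5) again, Lipschitz on them. Taking $\mu_1=\mu_2$ shows that $\mu T_\mu$ is nonexpansive.

The Cauchy-Lipschitz theorem, with $k=|\theta|$, now gives a unique solution $z$ of (4). On each interval $[0,b]$ the curve $(\mu,z)$ is absolutely continuous and has compact range. Hence $x=J_\mu z$ and $v=T_\mu z$ are absolutely continuous there. They satisfy $v\in T(x)$, $z=x+v/\lambda$ and (3), so they solve (1). They take the prescribed initial values by the uniqueness in Minty's theorem.

Conversely, for any solution of (1) with these initial values, $z=x+\mu v$ satisfies $x=J_\mu z$, $v=T_\mu z$ and, by (3), solves (4). This proves uniqueness. □

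## 3 A two-sided inequality along trajectories

In Sections 3 to 5, we assume that $S\neq\emptyset$. The pair $(x,v)$ is a strong global solution of (1), and $y,z,\theta$ are given by (2).

**Proposition 3.1.** *Let $p\in S$. Then $\|y\|\le\|z-p\|$ everywhere and, at almost every time at which $\theta\ge0$,*

$$\frac12\frac{d}{dt}\|z-p\|^2\ \le\ -\theta\|y\|^2\ \le\ \frac12\frac{d}{dt}\|y\|^2. \tag{6}$$

*Proof.* Monotonicity between $(x,v)$ and $(p,0)$ gives

$$\langle y,x-p\rangle\ge0, \tag{7}$$

and hence $\|z-p\|^2=\|y+(x-p)\|^2\ge\|y\|^2$. Monotonicity between the times $t$ and $t+h$, after division by $h^2$, gives in the limit $\langle\dot x,\dot v\rangle\ge0$ almost everywhere. Since $y=-\dot x-\dot v/\lambda$, it follows that $\langle y,\dot x\rangle\le0$. By (3), and because $\dot y=\dot z-\dot x$,

$$\langle\dot z,z-p\rangle=-\theta\|y\|^2-\theta\langle y,x-p\rangle\ \le\ -\theta\|y\|^2\ \le\ -\theta\|y\|^2-\langle y,\dot x\rangle=\langle\dot y,y\rangle.\qquad\square$$

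**Corollary 3.2.** *Suppose that $\theta\ge0$ almost everywhere on $[t_0,+\infty)$.*

1. *The maps $x$ and $y$ are bounded, and $\int_{t_0}^{+\infty}\theta\|y\|^2\,dt<+\infty$.*
2. *If $\int_{t_0}^{+\infty}\theta\,dt=+\infty$, then $y(t)\to0$, and $\|x(t)-p\|$ has a finite limit for every $p\in S$.*

*Proof.* Fix $p\in S$. By Proposition 3.1, the functions $\|z-p\|^2$ and $\|z-p\|^2-\|y\|^2$ are nonnegative and nonincreasing on $[t_0,+\infty)$. Both converge, and so does their difference $\|y\|^2$. In particular $z$, $y$ and $x=z-y$ are bounded. Integrating the left inequality in (6) completes item 1.

If $\int_{t_0}^{+\infty}\theta\,dt=+\infty$, item 1 forces the limit of $\|y\|^2$ to be zero. Then $\|x-p\|$ has the same limit as $\|z-p\|$. □

## 4 Asymptotic convergence

We can now prove the theorem of Attouch and Svaiter. Its lower limit is understood up to a null set of times.

**Theorem 4.1.** *Assume that $S\ne\emptyset$, that $\lambda$ is bounded above, and that*

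$$\liminf_{t\to+\infty}\frac{\dot\lambda(t)}{\lambda(t)}>-1.$$

*Then, as $t\to+\infty$, $v(t)\to0$ strongly and $x(t)$ converges weakly to a point of $S$.*

*Proof.* Almost everywhere on some half-line, $\theta$ is bounded below by a positive constant. By Corollary 3.2, $v=\lambda y\to0$ and $\|x-p\|$ converges for every $p\in S$. The next lemma concludes the proof. □

This lemma is the usual combination of demiclosedness with Opial's argument [13, 10]. We include its proof for completeness.

**Lemma 4.2.** *Suppose that $x$ is bounded and $v(t)\to0$.*

1. *If $t_n\to+\infty$ and $x(t_n)\rightharpoonup q$, then $q\in S$.*
2. *If moreover $\|x(t)-p\|$ converges for every $p\in S$, then $x(t)$ converges weakly to a point of $S$.*

*Proof.* For $b\in T(a)$, pass to the limit in $\langle x(t_n)-a,v(t_n)-b\rangle\ge0$. This gives $\langle q-a,0-b\rangle\ge0$, so $0\in T(q)$ by maximality.

For item 2, let $q$ and $q'$ be two weak sequential cluster points. Both lie in $S$, so

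$$2\langle x,q-q'\rangle=\|x-q'\|^2-\|x-q\|^2+\|q\|^2-\|q'\|^2$$

has a limit. Computing it along the two sequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. A bounded map with only one weak sequential cluster point converges weakly to it. □

## 5 The case $\lambda+\dot\lambda\ge0$

Corollary 3.2 does not require $\theta$ to stay away from zero. Since

$$\int_0^t\theta\,ds=\log\frac{e^t\lambda(t)}{\lambda(0)}, \tag{8}$$

the proof of Theorem 4.1 applies unchanged to every bounded $\lambda$ for which $e^t\lambda(t)$ is eventually nondecreasing and tends to $+\infty$. An example is $\lambda(t)=(1+t)e^{-t}$, for which $\dot\lambda/\lambda\to-1$. A little more work gives the following extension.

**Theorem 5.1.** *Assume that $S\neq\emptyset$, that $\lambda+\dot\lambda\ge0$ almost everywhere on some interval $[t_0,+\infty)$, and that $\int_0^{+\infty}\lambda^{-2}\,dt=+\infty$. Then $v(t)\to0$ and $x(t)$ converges weakly to a point of $S$. If $e^t\lambda(t)$ is bounded, then $x(t)$ converges strongly.*

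*Proof.* Item 1 of Corollary 3.2 applies. In view of (8), there are two cases.

a) *$e^t\lambda(t)$ is unbounded, that is, $\int_{t_0}^{+\infty}\theta\,dt=+\infty$.* By Corollary 3.2 and Lemma 4.2, it suffices to show that $v\to0$. The function $\|v\|$ is nonincreasing, because

$$\langle v,\dot v\rangle=-\|\dot v\|^2-\lambda\langle\dot x,\dot v\rangle\le0.$$

Suppose that $\|v\|\ge\delta>0$ for all $t$. Then $\mu=1/\lambda$ satisfies $\mu\le\|y\|/\delta$. Hence $\mu$ is bounded and $\theta\mu^2$ is integrable on $[t_0,+\infty)$. Integrating the identity

$$\mu^2=\theta\mu^2+\frac12\frac{d}{dt}\mu^2$$

gives $\int_{t_0}^{+\infty}\mu^2\,dt<+\infty$, contrary to the hypothesis.

b) *$e^t\lambda(t)$ is bounded, that is, $\int_{t_0}^{+\infty}\theta\,dt<+\infty$.* Since $y$ is bounded, $v=\lambda y\to0$. Also $\dot z=-\theta y$ is integrable, so $z$ has a strong limit $z_\infty$.

Any sequence of times tending to $+\infty$ has a subsequence $(t_n)$ with $x(t_n)\rightharpoonup q$, and $q\in S$ by Lemma 4.2. Inequality (7) with $p=q$ gives

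$$\|x(t_n)-q\|^2\le\langle z(t_n)-q,\,x(t_n)-q\rangle\to0.$$

Thus $x(t_n)\to q$ strongly. Passing to the limit in (7), we get $\langle z_\infty-q,q-p\rangle\ge0$ for every $p\in S$. At most one point $q\in S$ has this property: if $q'$ is another, adding the two inequalities gives $-\|q-q'\|^2\ge0$. Hence $x(t)\to q$. □

**Remark 5.2.** The integral condition holds whenever $\lambda$ is bounded. In particular, the whole trajectory converges weakly when $-\lambda\le\dot\lambda\le0$, a setting in which [5, Corollary 4.3] shows that the weak cluster points are zeros. Case b) is the classical argument for Tikhonov approximation [9]. Strong convergence for $\lambda=\lambda_0e^{-t}$ is in [5, Section 7]. Further strong convergence results, under assumptions on $T$ or on $\lambda$, are in [3], and we claim no priority for that part of Theorem 5.1.

## 6 Example: a rotation

We take the antisymmetric operator of [5, Section 8.3] and let $\lambda$ vary. Regard $H=\mathbb C$ as a real Hilbert space and set $T(x)=ix$, so that $S=\{0\}$. System (1) becomes $(\lambda+i)\dot x+ix=0$, whence

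$$|v(t)|=|x(t)|=|x_0|\exp\left(-\int_0^t\frac{ds}{1+\lambda(s)^2}\right).$$

If $\int_0^{+\infty}\lambda^{-2}\,dt<+\infty$ and $x_0\ne0$, neither $x(t)$ nor $v(t)$ tends to zero. Consequently, among parameters with $\lambda+\dot\lambda\ge0$ for almost all large $t$, the condition $\int_0^{+\infty}\lambda^{-2}\,dt=+\infty$ is necessary and sufficient for all trajectories, of all maximal monotone operators having a zero, to converge weakly to a zero.
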